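# On Learning Dot Products with Overparametrised ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural collaborative filtering replaces the dot product between user and item embeddings by a trained ReLU network. Experiments led Rendle et al. to conjecture that the dot product is the better choice. Existing theory bounds the error of both models from above, and does not say whether the network needs more data, or how much more.

We answer this question for global minimisers of the square loss with weight decay. Given $m$ exact entries of a bounded $n\times n$ matrix of rank $r$, a wide network has worst-case squared error of order $rn/m$, up to logarithms, at every fixed depth. The lower bound holds on matrices that the dot product recovers exactly. With noisy entries, one hidden layer, and a penalty above the noise level, the order is $\sqrt{rn/m}$, against $rn/m$ for the dot product. For one hidden layer, the same two exponents hold for a typical matrix with Gaussian factors. We also identify the matrix norm induced by weight decay up to universal constants; one step merges neurons within a cell, as in de Dios and Bruna.

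## 1 Introduction

A recommender system assigns an embedding to each user and each item, and combines the two into a predicted rating. Matrix factorisation combines them by a dot product. Neural collaborative filtering [DR15, HLZ+17] concatenates them and applies a ReLU network, on the grounds that a network can approximate any similarity function.

Rendle, Krichene, Zhang and Anderson [RKZA20] found that a well-tuned dot product beats the network on standard benchmarks, and that a network needs many samples to imitate a dot product. Their conjecture that the dot product is superior has a basic statistical form. *If the ratings have low rank, does an overparametrised network need more of them than matrix factorisation, and is the excess due to the rank or to the accuracy?*

One side of this comparison is well understood. For a dot product, weight decay is the trace norm [SRJ04], so the theory of matrix completion applies. For a network, weight decay also induces a norm on matrices, but that norm has lacked a usable description.

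We obtain one from Grothendieck's inequality and elementary ReLU identities. Two of our identities can be read as instances of an idea that de Dios and Bruna [dDB20] used to prove sparsity of minimisers. The inputs cut parameter space into cells on which a ReLU neuron is linear. Neurons in one cell can therefore be merged without changing the predictions, and convexity of the Euclidean norm makes the merged neuron cheaper.

For user–item inputs, every neuron is the merger of a chain of combinatorial rectangles. Merging chains gives upper bounds on the norm (Theorem 3.2). Splitting neurons back into chains gives a lower bound with a sharp constant (Lemma 4.4).

The resulting squared errors for incoherent matrices of rank $r$, without logarithmic factors, are as follows.

| Ratings | ReLU network (upper and lower bounds, this paper) | Dot product (known) |
|---|---|---|
| exact | $rn/m$ | $0$ once $m\gtrsim rn$ |
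| noisy | $\sqrt{rn/m}$ | $rn/m$ |

The conjecture thus holds in this setting. Reaching error $\varepsilon$ costs the network a factor $1/\varepsilon$ more samples, and no extra power of $r$. Theorem 4.1 proves this in the worst case, Theorem 4.2 for Gaussian factors, and Theorem 4.5 for deep networks with exact ratings. With noise, our lower bounds assume the usual tuning, in which the penalty dominates the dual norm of the noise.

**Related Work:** The closest work is by Xu et al. [XRK+21]. They identify the kernel limits and the max-margin problems of both models, and bound generalisation in terms of weight norms. Such bounds leave open which norm the network needs for a given target, and they cannot separate two estimators. The evidence in [BCJ+18, RKZA20] is experimental. We know of no earlier lower bound separating the two estimators on low-rank targets.

Activation cells also appear in [MBG18, PE20, DBC26]. The link between low rank, the max norm and Grothendieck's inequality is from [SS05, LMSS07]. Once the network norm is compared with the max norm, our upper bound follows the route of [FS11]. Our worst-case instance is in the spirit of the unbalanced blocks of [SS10], although our sampling is uniform. For deep networks we count parameters on the top singular directions and use a norm bound on the rest, as in [LA24].

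## 2 Preliminaries

### 2.1 Networks on User–Item Pairs

There are $n$ users and $n$ items. We write $|\cdot|$ for the Euclidean norm, $t_\pm=\max(\pm t,0)$, and $c,C$ for positive universal constants.

A bias-free shallow network on the concatenated one-hot codes of user $i$ and item $j$ computes the matrix
$$f=\sum_k c_k\phi_{z_k},\qquad \phi_z(i,j)=(u_i+v_j)_+,\qquad z=(u,v)\in\mathbb R^{2n}.$$
The embedding of user $i$ is $(u_{k,i})_k$, and similarly for items. Separate embedding layers and greater depth are treated at the end of Section 4.

Minimising the weight decay $\frac12\sum_k(c_k^2+|z_k|^2)$ over all representations of $f$ gives the variation norm [Bac17]. This norm and its dual are
$$\|f\|_N=\inf\Big\{\sum_k|c_k||z_k| : f=\sum_kc_k\phi_{z_k}\Big\},\qquad \|\Lambda\|_N^*=\max_{|z|\le1}|\langle\Lambda,\phi_z\rangle| .$$

The inputs have norm $\sqrt2$, so $|f(i,j)|\le\sqrt2\|f\|_N$. Let $e_{ij}$ denote a matrix unit. For any $m$ entries $(i_t,j_t)$, and independent signs or standard Gaussians $g_t$, the contraction principle [LT91] gives
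$$\mathbb E\Big\|\sum_{t\le m}g_te_{i_tj_t}\Big\|_N^*\le2\sqrt{2m}\le3\sqrt m.\tag{1}$$

### 2.2 Estimation with Weight Decay

We draw $m\ge4$ entries independently from a distribution $\mathcal D$, which is uniform unless stated otherwise. We observe $Y_{i_tj_t}+\xi_t$, with independent $\xi_t\sim N(0,\sigma^2)$. Put
$$\|f\|_\Omega^2=\sum_t f(i_t,j_t)^2,\qquad \mathrm{Err}(f)=\mathbb E_{(i,j)\sim\mathcal D}\,(f(i,j)-Y_{ij})^2 .$$

The estimator $\hat f$ is any global minimiser, at any width of at least $m+1$, of half the sum of squared residuals plus $\lambda$ times the weight decay. If $\sigma=\lambda=0$, it is any interpolant of least weight decay. We call $\lambda$ *admissible* if $\lambda\ge10\sigma\sqrt{m\log m}$. Without noise, every $\lambda\ge0$ is admissible.

Let $\nu=\|\sum_t\xi_te_{i_tj_t}\|_N^*$. This is a $\sqrt{2m}$-Lipschitz function of the noise. By (1) and Gaussian concentration, $\nu\le5\sigma\sqrt{m\log m}$ with probability at least $1-1/m$.

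By Carathéodory's theorem, any matrix $Z$ is matched on the sample by $m+1$ neurons with weight decay at most $\|Z\|_N$. Comparing objectives gives
$$\tfrac12\|\hat f-Y\|_\Omega^2+(\lambda-\nu)\|\hat f\|_N\le\tfrac12\|Z-Y\|_\Omega^2+(\lambda+\nu)\|Z\|_N .$$

Set $\vartheta=(\lambda+\nu)/(\lambda-\nu)$, with $\vartheta=1$ if $\sigma=0$. For admissible $\lambda$, on the event above, $\vartheta\le3$ and
$$\|\hat f\|_N\le\vartheta\|Z\|_N,\quad \|\hat f-Y\|^2_\Omega\le3\lambda\|Z\|_N\qquad\text{if }\|Z-Y\|_\Omega=0,\tag{2}$$
$$\|\hat f\|_N\le\vartheta\|Z\|_N+\|Z-Y\|_\Omega^2/\lambda\qquad\text{for all }Z,\text{ if }\lambda>0.\tag{3}$$
When $\lambda=0$, (2) holds by definition of $\hat f$.

### 2.3 Known Results

The max norm $\gamma_2(Y)$ is the least value of $\max_i|x_i|\max_j|y_j|$ over factorisations $Y_{ij}=\langle x_i,y_j\rangle$. For a class $\mathcal F$, let $\mathcal R_m(\mathcal F)$ be the largest value, over all choices of $m$ entries, of $\frac1m\mathbb E\sup_{f\in\mathcal F}|\sum_t\epsilon_tf(i_t,j_t)|$, where the $\epsilon_t$ are independent signs.

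- **(F1)** If $\gamma_2(Y)\le1$, then $Y/2$ is a convex combination of rank-one sign matrices (Grothendieck). A matrix of rank $r$ with entries in $[-1,1]$ has a factorisation in $\mathbb R^r$ with $\max|x_i|\max|y_j|\le\sqrt r$. See [LMSS07].
- **(F2)** Suppose $|f-Y|\le M$ entrywise for all $f\in\mathcal F$. By [SST10, Theorem 1], with probability at least $1-1/m$, every $f\in\mathcal F$ satisfies
$$\mathrm{Err}(f)\le C\Big(\frac{\|f-Y\|_\Omega^2}{m}+\mathcal R_m(\mathcal F)^2\log^3m+\frac{M^2\log m}{m}\Big).$$
- **(F3)** Bias-free ReLU networks of depth $L$, with product of Frobenius norms at most $A$ and inputs of norm at most $\rho$, have $\mathcal R_m\le CA\rho\sqrt{L/m}$ [GRS18].

The following benchmarks serve only for comparison. A matrix of rank $r$ is *$\mu$-incoherent* if the projections onto its row and column spaces have diagonal entries at most $\mu r/n$. Trace-norm minimisation recovers such a matrix exactly, with high probability, from $C\mu rn\log^2n$ noiseless entries [Che15].

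With noise, the trace-norm estimator constrained to entries in $[-1,1]$ has error $O((1+\sigma^2)rn\log n/m)$ on targets with such entries [Klo14]. The constraint can be dropped for well-conditioned incoherent targets of fixed rank [CCF+20].

## 3 The Matrix Norm Induced by Weight Decay

### 3.1 Cells of User–Item Pairs

The hyperplanes $u_i+v_j=0$ cut $\mathbb R^{2n}$ into closed convex cones, called cells. The map $z\mapsto\phi_z$ is linear on each cell. Hence, if all the vectors $z^t$ lie in one cell,
$$\int\phi_{z^t}\,dt=\phi_{\int z^tdt}.\tag{4}$$
This is the merging principle of [dDB20, Lemma 4.3]. The right side costs $|\int z^tdt|$, whereas the left side costs $\int|z^t|dt$. The next lemma illustrates the principle in both directions.

**Lemma 3.1.** *Let $z=(u,v)$.*

*(i) (Splitting.) $\phi_z(i,j)=\int_{\mathbb R}\mathbf 1\{u_i>t\}\,\mathbf 1\{v_j\ge-t\}\,dt$.*

*(ii) (Merging.) The matrix $M_z(i,j)=\operatorname{sgn}(u_iv_j)\min(|u_i|,|v_j|)$ satisfies $\|M_z\|_N\le2|z|$.*

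*Proof.* In (i), the integral is the length of $[-v_j,u_i)$. This is an instance of (4): the rectangle at level $t$ is the neuron $(\mathbf 1\{u>t\},-\mathbf 1\{v<-t\})$, which lies in every cell containing $z$.

For (ii), apply the map $s\mapsto\operatorname{sgn}(s)\mathbf 1\{|s|>t\}$ to each coordinate of $z$, and call the result $(u^t,v^t)$. Then $M_z=\int_0^\infty u^t(v^t)^\top dt$. Since $u^t$ and $v^t$ have entries in $\{0,\pm1\}$,
$$u^t(v^t)^\top=\tfrac12\sum_{s,s'=\pm1}ss'\,\phi_{(su^t,s'v^t)}.$$
The thresholding map is odd and nondecreasing. So $(su^t,s'v^t)$ lies in every cell containing $(su,s'v)$, and it integrates to that vector. By (4), $M_z=\frac12\sum_{s,s'}ss'\phi_{(su,s'v)}$, which costs $2|z|$. ∎

Without merging, the cost in (ii) could be larger by a factor of order $\sqrt{\log n}$.

### 3.2 An Equivalent Factorisation

Up to constants, the network behaves as a sum of factorisations with user and item offsets, in which each dot product is divided by the larger of the two lengths.

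Define $\Gamma(Y)$ as the infimum of
$$|\alpha|+|\beta|+\sum_k\Big(\sum_i|p_{k,i}|^2+\sum_j|q_{k,j}|^2\Big)^{1/2}$$
over all representations
$$Y_{ij}=\alpha_i+\beta_j+\sum_k\frac{\langle p_{k,i},q_{k,j}\rangle}{\max(|p_{k,i}|,|q_{k,j}|)}.$$
The vectors may have any dimension, and $0/0=0$.

**Theorem 3.2.** *For every matrix $Y$:*

*(a) $\frac13\Gamma(Y)\le\|Y\|_N\le4\Gamma(Y)$.*

*(b) If $Y$ is supported on $S\times T$, then $\|Y\|_N\le4\sqrt{|S|+|T|}\,\gamma_2(Y)$. In particular, $\|Y\|_N\le6\sqrt n\,\gamma_2(Y)$.*

*(c) $\|Y\|_N\le8\|Y\|_F$.*

*Proof.* Let $\rho,\rho'\in\mathbb R^n_{\ge0}$, and let $\gamma_2(A)\le1$. By (F1) and Lemma 3.1(ii),
$$\big\|\big(A_{ij}\min(\rho_i,\rho'_j)\big)_{ij}\big\|_N\le4|(\rho,\rho')|.\tag{5}$$
Taking $\rho=\mathbf 1_S$ and $\rho'=\mathbf 1_T$ proves (b).

For (a), take $\rho_i=|p_i|$ and $\rho'_j=|q_j|$, and let $A_{ij}$ be the cosine between $p_i$ and $q_j$. Then (5) bounds each term of a representation. An offset $\alpha$ costs at most $2|\alpha|$, since $\alpha_i=(\alpha_i)_+-(-\alpha_i)_+$, and likewise for $\beta$. This gives the upper bound.

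For the lower bound, let $p_i=((u_i)_+,(u_i)_-)$ and $q_j=-((v_j)_-,(v_j)_+)$. Checking the four sign patterns shows that
$$(u_i+v_j)_+=(u_i)_++(v_j)_++\frac{\langle p_i,q_j\rangle}{\max(|p_i|,|q_j|)}.$$
Thus $\Gamma(\phi_z)\le|u|+|v|+|z|\le3|z|$. The claim follows because $\Gamma$ is subadditive and absolutely homogeneous.

For (c), it suffices by duality to show that $\|\Lambda\|_N^*\ge1/8$ whenever $\|\Lambda\|_F=1$. Let $\rho_i$ and $\rho'_j$ be the row and column norms of $\Lambda$, so that $|(\rho,\rho')|=\sqrt2$. After transposing if necessary, the entries with $\rho_i\ge\rho'_j$ carry at least half of $\|\Lambda\|_F^2$. For random signs $\epsilon_i$, Khintchine's inequality gives
$$\mathbb E\sum_j\Big|\sum_i\epsilon_i\Lambda_{ij}\min(\rho_i,\rho'_j)\Big|\ge\frac1{\sqrt2}\sum_j\rho'_j\Big(\sum_{i:\rho_i\ge\rho'_j}\Lambda_{ij}^2\Big)^{1/2}\ge\frac1{\sqrt2}\sum_{\rho_i\ge\rho'_j}\Lambda_{ij}^2\ge\frac1{2\sqrt2}.$$
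Hence some choice of signs in $z=(\epsilon_i\rho_i,\epsilon'_j\rho'_j)$ gives $\langle\Lambda,M_z\rangle\ge1/(2\sqrt2)$. By Lemma 3.1(ii), $\|M_z\|_N\le2\sqrt2$. ∎

Part (b) bounds the cost of representing a dot product, and part (c) bounds the cost of memorising. Given any $Z$, we can correct it on the observed entries by (c) and then apply (2). Together with (3), this yields
$$\|\hat f\|_N\le\vartheta\|Z\|_N+\min\big\{24\|Z-Y\|_\Omega,\ \|Z-Y\|_\Omega^2/\lambda\big\}\qquad\text{for all }Z.\tag{6}$$
The second term of the minimum is omitted if $\lambda=0$.

## 4 Networks Learn Dot Products at a Slower Rate

**Theorem 4.1.** *Let $\lambda$ be admissible.*

*(a) For every $\mathcal D$ and every $Y$, with probability at least $1-2/m$,*
$$\mathrm{Err}(\hat f)\le C\Big(\frac{\gamma_2(Y)^2\,n\log^3m}{m}+\frac{\lambda\gamma_2(Y)\sqrt n}{m}\Big).$$
*If $Y$ has rank $r$ and entries in $[-1,1]$, then $\gamma_2(Y)\le\sqrt r$.*

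*(b) Let $\mathcal D$ be uniform, $1\le r\le cn$ and $m\le cn^2$. There is a $C$-incoherent matrix $Y$ of rank $r$, with $10^{-3}\le|Y_{ij}|\le1$, such that with probability at least $1/2$ every minimiser satisfies*
$$\mathrm{Err}(\hat f)\ge c\min\Big\{1,\ \frac{rn}{m}+\frac{\lambda\sqrt{rn}}{m}\Big\}.$$

In particular, exact recovery of incoherent rank-one matrices takes the network $\Omega(n^2)$ entries. The dot product needs $O(n\log^2n)$.

*Proof of (a).* Let $B=\|Y\|_N\le6\sqrt n\gamma_2(Y)$. By (2) with $Z=Y$, we have $\|\hat f\|_N\le3B$ and $\|\hat f-Y\|_\Omega^2\le3\lambda B$. On the ball of radius $3B$, we have $|f-Y|\le6B$ entrywise, and $\mathcal R_m\le9B/\sqrt m$ by (1). Apply (F2). ∎

**A few users with strong opinions.** For (b), we let a small group of users share the tastes of the others, with larger amplitude. The network finds it cheaper to memorise their observed ratings, or to ignore them, than to represent their rows.

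*Proof of (b).* There is a matrix $E\in\{\pm1\}^{r\times n}$ with smallest singular value at least $\sqrt n/2$, such that
$$\langle E,f_I\rangle\le12\sqrt{rn}\,\|f\|_N\tag{7}$$
for every $f$ and every block $f_I$ of $r$ rows of $f$. Indeed, a random $E$ satisfies (7) with probability at least $3/4$, by (1), Markov's inequality, and invariance of the norm under permutations of users. The singular value bound holds with probability above $1/2$ when $r\le cn$ [Ver18, Theorem 4.6.1].

Assign types $a(i)\in\{1,\dots,r\}$ to the users cyclically. Put $\delta=10^{-3}$, $c_1=1152^{-2}$ and
$$\varphi=\min\Big\{1,\frac{c_1\max(rn,\lambda\sqrt{rn})}{4m}\Big\},\qquad k=r\lfloor\varphi n/r\rfloor .$$
If $m\le c_1n^2/4$, then $\varphi n\ge r$, and so $k\ge\varphi n/2$. Define
$$Y_{ij}=E_{a(i),j}\ \text{ for }i\le k,\qquad Y_{ij}=\delta E_{a(i),j}\ \text{ for }i>k.\tag{8}$$

The column space of $Y$ is spanned by $r$ vectors with disjoint supports. Each has at least $\lfloor n/r\rfloor$ nonzero entries, all in $[\delta,1]$. The diagonal of the projection onto this space is therefore at most $2r/(\delta^2n)$. For the row space, the singular value bound gives $4r/n$. So $Y$ is $C$-incoherent.

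Let $K$ be the number of samples in the first $k$ rows. With probability at least $3/4$, we have $K\le4m\varphi$. Apply (6) to $Z_{ij}=\delta E_{a(i),j}$, for which $\|Z\|_N\le6\delta\sqrt{rn}$ and $\|Z-Y\|_\Omega^2\le K$. With probability at least $3/4-1/m$,
$$\|\hat f\|_N\le18\delta\sqrt{rn}+\min\{24\sqrt K,K/\lambda\}\le\sqrt{rn}/24 .$$

The first $k$ rows of $Y$ consist of $k/r$ copies of $E$. On each such block $I$, (7) gives $\langle E,E-\hat f_I\rangle\ge rn/2$, hence $\|E-\hat f_I\|_F^2\ge rn/4$. Summing over blocks, $\mathrm{Err}(\hat f)\ge k/(4n)\ge\varphi/8$. ∎

**Gaussian factors.** The tail of a Gaussian distribution supplies such a group of users by itself. Gaussian factors are also used in the synthetic experiment of [RKZA20]. There they are given to the network, whereas here they must be learned.

**Theorem 4.2.** *Fix $r\ge1$ and $a\in(0,1)$. Let $Y_{ij}=\langle x_i,y_j\rangle$ with independent $x_i,y_j\sim N(0,I_r)$, and let $m=\lceil n^{1+a}\rceil$. The following hold with probability tending to one as $n\to\infty$.*

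*(a) If $\sigma=\lambda=0$, then $\mathrm{Err}(\hat f)=n^{-a+o(1)}$.*

*(b) If $\sigma>0$ is fixed and $\lambda=\sigma\sqrt m\log m$, then $\mathrm{Err}(\hat f)=n^{-a/2+o(1)}$.*

*In both cases the lower bound also holds for every larger $\lambda$.*

On the same matrices, the dot product has error $0$ in case (a) and at most $n^{-a+o(1)}$ in case (b).

Because of the Gaussian tail, losing a constant factor in the norm would change the exponent. We therefore need the norm to first order. For $w$ uniform on the unit sphere of $\mathbb R^r$, let
$$\mu_r=\mathbb E|w_1|,\qquad\kappa=2\sqrt2/\mu_r,\qquad T_\beta=\sqrt{2\beta\log n}.$$
The next two lemmas hold with probability tending to one, and are proved in the Appendix.

**Lemma 4.3.** *Fix $\beta\in(0,1)$. Let $\bar x_i,\bar y_j$ be the projections of $x_i,y_j$ onto the ball of radius $T_\beta$. Then $Z_{ij}=\langle\bar x_i,\bar y_j\rangle$ satisfies $\|Z\|_N\le(\kappa+o(1))T_\beta\sqrt n$.*

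**Lemma 4.4.** *Fix $\beta\in(0,1)$ and $\beta'>\beta$. Every matrix $f$ with $\mathrm{Err}(f)\le n^{-\beta'}$ satisfies $\|f\|_N\ge(\kappa-o(1))T_\beta\sqrt n$.*

*Proof of Theorem 4.2.* The upper bounds follow from Theorem 4.1(a), since $\gamma_2(Y)=O(\log n)$ with probability tending to one.

For the lower bounds, let $b=a$ in case (a) and $b=a/2$ in case (b). Fix $\eta>0$ with $b+2\eta<1$, and take $Z$ from Lemma 4.3 with $\beta=b+\eta$. Then
$$\mathbb E(Y_{ij}-Z_{ij})^2\le2\,\mathbb E\big[|x_i|^2|y_j|^2\mathbf 1\{|x_i|>T_{b+\eta}\}\big]=n^{-b-\eta+o(1)}.$$
By Markov's inequality, $\|Z-Y\|_\Omega^2\le mn^{-b-\eta/2}$ with probability tending to one.

The minimum in (6) is then $o(\sqrt n)$, by its first term in case (a) and its second term in case (b). Also $\vartheta=1+o(1)$ in both cases. Hence
$$\|\hat f\|_N\le(\kappa+o(1))T_{b+\eta}\sqrt n .$$
The ratio $T_{b+2\eta}/T_{b+\eta}$ is a constant larger than one. Lemma 4.4 with $\beta=b+2\eta$ therefore forces $\mathrm{Err}(\hat f)>n^{-b-3\eta}$. Since $\eta$ is arbitrarily small, this proves the claim. ∎

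**Embedding layers and depth.** The architecture of [HLZ+17] has a separate embedding layer, followed by several ReLU layers. In bias-free form it is the *tower*
$$f(i,j)=W_L\big(\cdots(W_1[p_i;q_j])_+\cdots\big)_+,\qquad L\ge2,$$
with weight decay on the embedding tables $P,Q$ and on every $W_\ell$. Write $[f]$ for $f$ clipped to $[-1,1]$.

**Theorem 4.5.** *Fix $L$, and let constants depend on it. Let $\sigma=0$ and $m\ge rn$. Let $\hat f$ be an interpolating tower of least weight decay, with embedding dimension at least $2r+2$ and hidden widths at least $2m+2$.*

*(a) For every $\mathcal D$ and every $Y$ of rank $r$ with entries in $[-1,1]$, with probability at least $1-1/m$,*
$$\mathrm{Err}([\hat f])\le C\,\frac{rn\log^5m}{m}.$$

*(b) Let $\mathcal D$ be uniform, $r\le cn$ and $m\le cn^2/\log^4n$. There is a $C\log^3n$-incoherent matrix $Y$ of rank $r$, with entries in $[-1,1]$, such that with probability at least $1/2$,*
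$$\mathrm{Err}(\hat f)\ge\mathrm{Err}([\hat f])\ge\frac{c\,rn}{m\log^4n}.$$

The proof, given in the Appendix, follows that of Theorem 4.1. It needs one new capacity bound, because (F3) alone would give $r^2$ in place of $r$.

**Non-uniform sampling.** Our upper bounds hold for every $\mathcal D$. In this respect the network resembles the max norm. By contrast, distribution-free learning of a trace-norm ball containing the bounded rank-one matrices needs order $n^{3/2}$ samples [SSS14]; see also [SS10]. The advantage of the dot product proved here concerns uniform sampling.

## 5 Conclusions

For low-rank ratings and weight decay, replacing the dot product by a ReLU network keeps the sample complexity linear in the rank, up to logarithms, and multiplies it by $1/\varepsilon$. The loss comes from users with long factors. In a dot product, such a user pays only for their own embedding. In a network, representing their row requires larger weights on the whole catalogue of items.

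Three cases are not covered. We do not treat noisy ratings with a penalty below the noise level, where the network starts to fit the noise. For deep towers we treat only exact ratings. Finally, all our statements concern global minimisers, and we do not show that gradient descent finds them.

## A Additional Proofs

**Proof of Lemma 4.3.** Write $T=T_\beta$ and $T_0=T^{1/3}$. Call a user or item *heavy* if its factor is longer than $T_0$, and *light* otherwise. The number $H$ of heavy users and items has mean $O(ne^{-T_0^2/4})$. So $H\le n/T^6$ with probability tending to one.

By Theorem 3.2(b), the light–light block of $Z$ costs at most $6T_0^2\sqrt n$, and the heavy–heavy block costs at most $4T^2\sqrt H$. Both are $o(T\sqrt n)$.

A single family of neurons will represent the two mixed blocks. For a unit vector $w$ and $s\in[0,T]$, let $g_i=\operatorname{sgn}\langle w,x_i\rangle\,\mathbf 1\{|x_i|>s\}$, and set
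$$u_i^\pm=\langle w,x_i\rangle\ \text{ for light }i,\qquad u_i^\pm=\pm T_0g_i\ \text{ for heavy }i.$$
Define $g'_j$ and $v_j^\pm$ in the same way from $y_j$. The matrix $D_{w,s}=\phi_{(u^+,v^+)}-\phi_{(u^-,v^-)}$ has entries
$$D_{w,s}(i,j)=\begin{cases}0&i,j\text{ light},\\ g_i(T_0+\langle w,y_j\rangle)&i\text{ heavy},\ j\text{ light},\\ g'_j(T_0+\langle w,x_i\rangle)&i\text{ light},\ j\text{ heavy},\\ T_0(g_i+g'_j)&i,j\text{ heavy}.\end{cases}$$

For uniform $w$ we have $\mathbb E_wg_i=0$ and $\int_0^T\mathbb E_w[g_iw]\,ds=\mu_r\bar x_i$, and likewise for items. Thus $\mu_r^{-1}\int_0^T\mathbb E_wD_{w,s}\,ds$ equals $Z$ on the mixed blocks and vanishes on the other two. Moreover,
$$\mathbb E_w|(u^\pm,v^\pm)|^2\le\frac1r\sum_i|x_i|^2+\frac1r\sum_j|y_j|^2+T_0^2H=(2+o(1))n.$$
By Jensen's inequality, the mixed blocks cost at most $(2T/\mu_r)\sqrt{(2+o(1))n}=(\kappa+o(1))T\sqrt n$. ∎

**Proof of Lemma 4.4.** Let $S=\{i:|x_i|\ge T_\beta\}$, so that $|S|=n^{1-\beta+o(1)}$. Given $S$, the directions $\theta_i=x_i/|x_i|$ are independent and uniform. Let $\tilde y_j=y_j-\frac1n\sum_ly_l$, so that $\hat\Sigma=\frac1n\sum_j\tilde y_j\tilde y_j^\top=I_r+o(1)$. Define
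$$\Lambda_{ij}=\frac{\mathbf 1\{i\in S\}\langle\theta_i,\tilde y_j\rangle}{|S|\,n}.$$

We have $\langle\Lambda,Y\rangle=|S|^{-1}\sum_{i\in S}\theta_i^\top\hat\Sigma x_i\ge(1-o(1))T_\beta$. If $\mathrm{Err}(f)\le n^{-\beta'}$, then Cauchy–Schwarz gives
$$\langle\Lambda,f-Y\rangle^2\le\frac{\|\hat\Sigma\|_{\rm op}}{|S|n}\,n^{2-\beta'}=o(1).$$
Hence
$$\langle\Lambda,f\rangle\ge(1-o(1))T_\beta.\tag{9}$$

Next we bound the correlation of $\Lambda$ with one neuron. Let $J$ be a uniform item and $V=v_J$. Splitting the neuron by Lemma 3.1(i),
$$\langle\Lambda,\phi_z\rangle=\int\Big\langle\frac1{|S|}\sum_{i\in S:\,u_i>t}\theta_i,\ \mathbb E\big[\tilde y_J\mathbf 1\{V\ge-t\}\big]\Big\rangle dt .$$
The first vector has norm at most $\sup_{|w|=1}|S|^{-1}\sum_{i\in S}\langle w,\theta_i\rangle_+$. By the uniform law of large numbers, this is $\mu_r/2+o(1)$.

For the second vector, we use that the empirical law of the $\tilde y_j$ converges to $N(0,I_r)$ in quadratic Wasserstein distance. So we can couple $J$ with $G\sim N(0,I_r)$ in such a way that $D=\tilde y_J-G$ has $\mathbb E|D|^2=o(1)$. Since $D$ is centred, we may pass to the complementary event when $t<0$. This gives
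$$\int\big|\mathbb E[D\mathbf 1\{V\ge t\}]\big|\,dt\le\mathbb E\big[|D||V|\big]\le o(1)\,(\mathbb EV^2)^{1/2}.$$

Let $g$ be a standard Gaussian, and let $V'$ be a nondecreasing function of $g$ with the law of $V$. Among events of given probability, an upper tail maximises the integral of a scalar Gaussian. Applying this to each unit projection of $G$ gives $|\mathbb E[G\mathbf 1\{V\ge t\}]|\le\mathbb E[g\mathbf 1\{V'\ge t\}]$. The right side integrates to $\mathbb E[gV']\le(\mathbb EV^2)^{1/2}$.

Since $\mathbb EV^2=|v|^2/n$, we obtain, uniformly in $z$,
$$|\langle\Lambda,\phi_z\rangle|\le(\mu_r/2+o(1))\,|v|/\sqrt n .$$

By (9), every representation $f=\sum_kc_k\phi_{z_k}$ has $\sum_k|c_k||v_k|\ge(2/\mu_r-o(1))T_\beta\sqrt n$. Exchanging users and items gives the same bound for $\sum_k|c_k||u_k|$. The lemma follows from $|z_k|\ge(|u_k|+|v_k|)/\sqrt2$. ∎

**Proof of Theorem 4.5.** For a tower, let $\Pi=\|(P,Q)\|_F\prod_\ell\|W_\ell\|_F$. By homogeneity and the AM–GM inequality, an interpolant of least weight decay also has least $\Pi$.

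*Step 1: representing a dot product.* Let $Z_{ij}=\gamma\langle x_i,y_j\rangle$, where the vectors lie in the unit ball of $\mathbb R^r$ and vanish outside sets $S$ and $T$ respectively. We claim that a tower matches $Z$ on the sample with
$$\Pi\le C\gamma\sqrt{r(|S|+|T|)\log n}.\tag{10}$$

After a random rotation, with positive probability all coordinates of all the vectors have absolute value at most $h=\min\{1,C\sqrt{\log n/r}\}$. For $|s|,|t|\le h$,
$$st=\frac12\int_0^{2h}\sum_{\epsilon,\epsilon'=\pm1}\epsilon\epsilon'\,(\epsilon s+\epsilon't-\tau)_+\,d\tau .$$
Use the embeddings $p_i=(x_i,\mathbf 1\{i\in S\})$ and $q_j=(y_j,0)$. Apply the identity to each of the $r$ coordinates, drawing the offset $\tau$ from the last coordinate of $p_i$. For $i\notin S$ the four terms cancel, as they should.

The input weights have norm at most $\sqrt6$, and the output weights have total mass $4rh\gamma$. Carathéodory's theorem reduces the width to $m+1$. Balancing each neuron gives $\|W_1\|_F\|W_2\|_F\le10rh\gamma$, which proves (10) for $L=2$.

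Two such towers can be added by placing them side by side. If the three factors of $\Pi$ are first made equal in each, the sum has $\Pi\le3\max(\Pi_1,\Pi_2)$. Further layers carry $f_+$ and $f_-$, at the price of a factor $2^{L/2}$.

*Step 2: capacity.* Let $\mathcal F_B$ be the class of clipped towers with $\Pi\le B\sqrt n$, where $B\le Cn^2$. We claim that, for every $m$,
$$\mathcal R_m(\mathcal F_B)\le C\sqrt{Bn\log(2mn)/m}.\tag{11}$$
For $B\le1$ this follows from (F3) and contraction, so let $B>1$.

Rescale so that $\|W_\ell\|_F\le1$ for $\ell\ge2$. The first preactivation is then $A\chi$, where $\chi\in\mathbb R^{2n}$ is the one-hot code of $(i,j)$. The matrix $A$ is the product of $W_1$ and the embedding tables, so its trace norm is at most $B\sqrt n$.

Separate the top $\lceil B\rceil$ singular values of $A$. This gives $A=UG+A'$, where $G$ has $\lceil B\rceil$ rows and
$$\|U\|_F\le1,\qquad\|G\|_F\le B\sqrt n,\qquad\|A'\|_F^2\le Bn .$$

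Round the entries of $G$ towards zero, to multiples of $1/(2m\lceil B\rceil)$. This changes the output by at most $1/m$. At most $B$ columns of the rounded $G$ have squared norm above $Bn$. On the at most $Bn$ pairs that involve these users or items, record the clipped output to accuracy $1/m$. The rounded $G$ and this record take $M$ possible values, where $\log M\le CBn\log(2mn)$.

Fix one of these values. On the remaining pairs, the preactivation is the matrix $[U,\ A'/\sqrt{Bn}]$ applied to the fixed input $(G\chi,\sqrt{Bn}\,\chi)$. The matrix has Frobenius norm at most $\sqrt2$, and the input has squared norm at most $6Bn$. By (F3) and contraction, this subclass has complexity at most $C\sqrt{Bn/m}$. The recorded values add at most $1/\sqrt m$.

By the bounded differences inequality, taking a union of $M$ classes with values in $[-1,1]$ adds at most $\sqrt{2\log M/m}$ to the largest of their complexities. This proves (11).

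*Step 3: the upper bound.* By (F1) and (10), $[\hat f]\in\mathcal F_B$ with $B=Cr\sqrt{\log n}$. The function $[\hat f]$ interpolates the sample, so (F2) and (11) give (a).

*Step 4: the lower bound.* Let $B=c_2r/\log n$. For small $c_2$, (11) gives $\mathcal R_{rn}(\mathcal F_B)\le1/8$. As for (7), we can choose a sign matrix $E$ with smallest singular value at least $\sqrt n/2$, such that $\langle E,f_I\rangle\le rn/2$ for every $f\in\mathcal F_B$ and every block $I$ of $r$ rows.

Define $Y$ by (8), now with
$$\delta=\frac{c_3}{\log^{3/2}n},\qquad\varphi=\frac{c_3rn}{m\log^4n},\qquad k=r\lfloor\varphi n/r\rfloor .$$
The assumptions on $m$ give $\varphi\le1$ and $k\ge\varphi n/2$. As before, $Y$ is $C\delta^{-2}$-incoherent.

Let $K=mk/n$, so that $k\le\min(n,K)$. By Markov's and Chernoff's inequalities, the following both hold with probability at least $1/2$:

- At most $4K$ samples fall in the first $k$ rows.
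- No column receives more than $C(K/n+\log n)$ of these samples.

Obtain $E'$ from $E$ by keeping the (type, item) pairs that occur among these samples and setting the other entries to zero. On the sample, $Y$ agrees with
$$\delta E_{a(i),j}+(1-\delta)\,\mathbf 1\{i\le k\}\,E'_{a(i),j}.$$

By (10), the first term needs $\Pi\le C\delta r\sqrt{n\log n}$. For the second term, $\gamma^2\le C(K/n+\log n)$ and $|S|+|T|\le5\min(n,K)$, so it needs $\Pi\le C\sqrt{rK}\log n$. Both bounds are at most $C\sqrt{c_3}\,r\sqrt n/\log n$.

For small $c_3$ it follows that $[\hat f]\in\mathcal F_B$. Each of the $k/r$ leading blocks then has squared error at least $rn/4$, and so $\mathrm{Err}([\hat f])\ge\varphi/8$. Clipping cannot increase the error, which completes the proof. ∎
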